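\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\d}{\mathrm d}
\allowdisplaybreaks

\title{Estimating the volatility function of a stochastic PDE\\ below the resolution of realized volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic heat equation whose noise coefficient $\sigma$ is an unknown function of the solution is observed at $n$ times and $m=\mathcal O(\sqrt n)$ spatial points. Between two observations the solution moves by about $n^{-1/4}$, and local averages of squared increments show $\sigma$ only through a blur of this width. We prove that the missing detail is contained in the histogram of the observations. To first order, its fine structure is that of $\sigma^{-2c_*}$ for a universal constant $c_*\approx0.60$. Combining the two statistics, we construct an estimator with pointwise rate $(mn)^{-s/(2s+1)}$ for every H\"older regularity $s>0$. An entropy inequality for the non-Gaussian, non-Markovian observations shows that this rate is minimax optimal. For Lipschitz coefficients the rate is $(mn)^{-1/3}$, whereas the blur causes an error of order $n^{-1/4}$.

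\medskip\noindent\emph{Keywords:} high-frequency data, multiplicative noise, local time, minimax rate, relative entropy.\\
\emph{MSC 2020:} 62G05, 62M40, 60H15.
\end{abstract}

\section{Introduction}

\subsection{Overview}

\citet{BT} carried realized volatility over to parabolic stochastic partial differential equations (SPDEs) that are recorded frequently in time at comparatively few spatial points. They suggested that further parts of the theory for semi-martingales should carry over as well. A central part of that theory says that local averages of squared increments estimate a \emph{state-dependent} volatility at the optimal rate. We study this problem for
\begin{equation}\label{spde}
\begin{gathered}
\d X_t(y)=\Big(\vartheta_2\frac{\partial^2X_t(y)}{\partial y^2}+\vartheta_0(X_t(y))\Big)\d t+\sigma(X_t(y))\,\d B_t(y),\qquad (t,y)\in[0,1]^2,\\
X_0=\xi,\qquad X_t(0)=X_t(1)=0,
\end{gathered}
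\end{equation}
where $B$ is a cylindrical Brownian motion on $L^2([0,1])$. The volatility function $\sigma$, the reaction function $\vartheta_0$ and the diffusivity $\vartheta_2$ are unknown. One solution is observed at $n$ times and $m$ spatial points.

If $\sigma$ has H\"older regularity $s$, the usual nonparametric rate $(mn)^{-s/(2s+1)}$ requires us to resolve $\sigma$ on the scale $h=(mn)^{-1/(2s+1)}$. A diffusion moves by $n^{-1/2}$ between two observations, which is harmless as soon as $s>1/2$. The path $t\mapsto X_t(y)$ moves by $n^{-1/4}$. For $m=n^\rho$ this exceeds $h$ whenever
\[
s<3/2+2\rho .
\]
A single increment then averages $\sigma$ over many windows of the desired width. This happens for Lipschitz coefficients, the standard class for \eqref{spde}, even if $m=1$. One might therefore expect the minimax rate to saturate at $n^{-s/4}$.

We show that it does not. The minimax rate is $(mn)^{-s/(2s+1)}$ for all $s>0$, and for all designs from a single spatial point up to the balanced grid $m\asymp\sqrt n$. Below the scale $n^{-1/4}$, our estimator reads the volatility off the number of observations near each level.

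\subsection{Literature}

For diffusions, local realized volatility goes back to \citet{FZ}, and optimal rates are due to \citet{Hoffmann}; see also \citet{Jacod00}. The speed measure of a diffusion links its occupation density to its volatility, and the invariant density is an ingredient of the low-frequency estimator of \citet{GHR}. The process $t\mapsto X_t(y)$ is not Markov and has no speed measure.

For discretely observed SPDEs, \citet{BT}, \citet{CH} and \citet{Chong20} estimate constant or integrated volatility. \citet{HT21} obtain upper and lower bounds in the Gaussian parametric model, and \citet{HT23} estimate the reaction function under additive noise. For multiplicative noise, power variations are studied by \citet{PT}, \citet{Chong19} and \citet{OT}, while \citet{JR} estimate the diffusivity from local measurements.

The closest work is \citet{AAGIV}, which treats the function $\sigma$ nonparametrically. It allows more general operators and noises than we do, and assumes that $\sigma$ is Lipschitz. For space-time white noise and steps $\Delta$ in time and $\sqrt\Delta$ in space, its predictor has error $\mathcal O(\Delta^{\kappa})$ for every $\kappa<1/9$. For Lipschitz coefficients on such a grid, the minimax rate in our model is $\Delta^{1/2}$.

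\subsection{Methodology}

We compare the solution with a Gaussian field by It\^o's formula and iterate the comparison. This is a form of Levi's parametrix method. For the stochastic heat equation, \citet{Han} carries such an expansion to any finite order to prove uniqueness in law. We need it for averages over the observation grid, jointly on all scales. That averages of local statistics are governed by the local time is familiar for diffusions, see \citet{Jacod98}. We show that, to high accuracy, such an average is a linear combination of two \emph{observable} quantities, a kernel estimate of the local time and its derivative. The coefficients are polynomial functionals of the volatility function. We invert their linear part explicitly and remove the rest by a fixed point iteration.

Laws of \eqref{spde} with different volatilities are in general not equivalent, and the likelihood of the discrete data is not available. For the lower bound we regard the vector of observations as the terminal value of a martingale, in the spirit of \citet{EMZ}. Their bounds rest on Girsanov's theorem. Ours controls the relative entropy by the quadratic variation of the conditional covariance matrix, and it loses no logarithmic factor.

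\subsection{Applications}

Equation \eqref{spde} contains two of the examples of \citet{BT}, now with state-dependent noise.
\begin{enumerate}
\item In the \emph{stochastic heat equation}, $\sigma$ describes how the size of the fluctuations depends on the temperature.
\item In the \emph{cable equation}, $\sigma$ describes how the effect of synaptic input depends on the membrane potential. A recording from one electrode corresponds to $m=1$.
\end{enumerate}
The estimator uses neither $\vartheta_0$, $\vartheta_2$ and $\xi$ nor the positions of the spatial points.

\subsection{Outline \& Contribution}

Section~\ref{sec2} states the model. Section~\ref{sec3} describes what squared increments and histograms measure, constructs the estimator and gives its rate (Theorem~\ref{upper}). Section~\ref{sec4} contains the matching lower bound (Theorem~\ref{lower}). All proofs are in Section~\ref{sec5}. We assume that $\sigma$ is bounded and bounded away from zero, and that $s$ is known. First-order terms in the differential operator and designs with $m\gg\sqrt n$ are not treated.

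\section{Probabilistic structure and statistical model}\label{sec2}

The field $X_t(\sqrt{\vartheta_2}\,y)$ solves an equation of the form \eqref{spde} with unit diffusivity and squared volatility
\[
a:=\sigma^2/\sqrt{\vartheta_2}.
\]
This function is the counterpart of the normalized volatility parameter of \citet{BT}, and it is our target. It determines $\sigma$ if $\vartheta_2$ is known.

\begin{ass}[Observations]\label{obs}
We observe $X_{t_i}(y_j)$ for $t_i=i\Delta_n$, $0\le i\le n$, $\Delta_n=1/n$, and $\delta\le y_1<\dots<y_m\le1-\delta$, where $\delta\in(0,1/2)$ is fixed. As $n\to\infty$ we have $m=\mathcal O(\sqrt n)$, and $m(y_j-y_{j-1})$ is uniformly bounded away from zero.
\end{ass}

\begin{ass}[Coefficients]\label{coef}
Let $s>0$ and $C_0\ge2$. The function $\sigma$ is positive, $a$ and $\vartheta_2$ take values in $[1/C_0,C_0]$, and the H\"older norm of $a$ of order $s$ is at most $C_0$ (order $1$ meaning Lipschitz). Moreover, $|\xi|\le C_0$, and $\vartheta_0$ is measurable with $|\vartheta_0(x)|\le C_0(1+|x|)$.
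\end{ass}

Let $\mathcal P_s$ be the set of laws of all mild solutions of \eqref{spde} with such coefficients, on any filtered probability space. Uniqueness of solutions is not needed. Throughout,
\[
N=mn,\qquad \ell=\Delta_n^{1/4},\qquad h=N^{-1/(2s+1)},\qquad \beta=s\wedge1,
\]
and $\gamma_v$ is the centered normal density with variance $v$.

The value $a(x)$ can only be learned if the observed paths spend time near $x$. We measure this by the average local time
\begin{equation}\label{loctime}
L(x)=\lim_{\varsigma\downarrow0}L_\varsigma(x),\qquad L_\varsigma(x)=\frac1m\sum_{j=1}^m\int_\delta^1\gamma_{\varsigma^2}(X_t(y_j)-x)\,\d t .
\end{equation}
The limit exists in probability by Lemmas~\ref{reduction} and~\ref{occ}.

The constants in our results come from the linear equation on the real line. For $w=(r,y)$ let $p(w)=(4\pi r)^{-1/2}e^{-y^2/(4r)}\one_{r>0}$ and $p^w=p(\cdot-w)$. Integrals $\int\d w$ and the $L^2$-norm $\|\cdot\|$ refer to $(0,\infty)\times\R$. By Plancherel's identity, with $Z$ standard normal,
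\begin{equation}\label{Gamma}
\Gamma(w):=\|p-p^w\|^2=\frac1{2\pi}\int_\R\frac{1-e^{-ru^2}\cos(uy)}{u^2}\,\d u=\frac12\E\big|y+\sqrt{2r}\,Z\big|,\qquad r\ge0 .
\end{equation}
We extend $\Gamma$ evenly to $r<0$. Substituting first $y=\sqrt{2r}\,u$ and then $v=\Gamma(w)$ gives, for integrable $f$,
\begin{equation}\label{cstar}
\int p(w)^2f(\Gamma(w))\,\d w=c_*\int_0^\infty f(v)\,\d v,\qquad c_*:=\frac1\pi\int_\R\frac{e^{-u^2}}{\E|u+Z|}\,\d u\approx0.60 .
\end{equation}

\section{Estimation of the volatility function}\label{sec3}

For a grid point $z=(t_i,y_j)$ put
\[
X(z)=X_{t_i}(y_j),\qquad \bar X(z)=\frac{X_{t_i}(y_j)+X_{t_{i-1}}(y_j)}2,\qquad V(z)=\sqrt{\frac\pi{\Delta_n}}\big(X_{t_i}(y_j)-X_{t_{i-1}}(y_j)\big)^2 .
\]
We write $\av F=N^{-1}\sum_zF(z)$, where the sum runs over the grid points with $t_i\ge\delta$, and set
\[
\hat L_0(x)=\av{\gamma_{\ell^2}(X-x)},\qquad \hat L_1(x)=\av{\ell\gamma'_{\ell^2}(X-x)} .
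\]
Let $w_0=(\Delta_n,0)$, $\bar p=(p+p^{w_0})/2$ and $\dot p=(p-p^{w_0})/\Gamma(w_0)^{1/2}$, so that $\|\dot p\|=1$. By polarization,
\begin{equation}\label{Dc}
\begin{aligned}
D(w)&:=\|\bar p-p^w\|^2=\tfrac12\Gamma(w)+\tfrac12\Gamma(w-w_0)-\tfrac14\Gamma(w_0)\ge\tfrac14\Gamma(w_0),\\
c(w)&:=\int(\bar p-p^w)\,\dot p=\frac{\Gamma(w)-\Gamma(w-w_0)}{2\Gamma(w_0)^{1/2}} .
\end{aligned}
\end{equation}
For $b>0$ we define an even function with integral one by
\begin{equation}\label{kappa}
\kappa_b=\int\Big(\dot p(w)^2\gamma_{bD(w)}+2bc(w)\bar p(w)\dot p(w)\gamma''_{bD(w)}+\tfrac12b^2c(w)^2\bar p(w)^2\gamma^{(4)}_{bD(w)}\Big)\d w .
\end{equation}

\begin{prop}\label{first}
On Assumptions~\ref{obs} and~\ref{coef}, let $b=a(x)$ and $\varepsilon>0$. Then, uniformly in $x$, in $\varsigma\in[1/N,\ell]$ and over $\mathcal P_s$,
\begin{align}
\av{\gamma_{\ell^2}(\bar X-x)(V-b)}&=\big((\gamma_{\ell^2}*\kappa_b*a)(x)-b\big)\hat L_0(x)+\mathcal O_\P\big(n^\varepsilon(\ell^{2\beta}+(N\ell)^{-1/2})\big),\label{rvsees}\\
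\av{\varsigma^4\gamma^{(4)}_{\varsigma^2}(X-x)}&=-\frac{c_*}b\big(\varsigma^4\gamma^{(4)}_{\varsigma^2}*a\big)(x)\,\hat L_0(x)+\mathcal O_\P\big(n^\varepsilon(\ell^{2\beta}+(N\varsigma)^{-1/2})\big).\label{histsees}
\end{align}
\end{prop}

By \eqref{rvsees}, local realized volatility smooths $a$ twice, with the chosen kernel and with $\kappa_b$. The second factor is imposed by the equation. All variances in \eqref{kappa} are at least $b\ell^2/(4\sqrt\pi)$, so the Fourier transform of $\kappa_b$ has Gaussian decay beyond the frequency $1/\ell$. Oscillations of $a$ with amplitude of order $\ell^s=n^{-s/4}$ are lost, whatever the value of $m$.

In \eqref{histsees} there is no such blur. The left-hand side is a wavelet coefficient of the empirical distribution of the data, and it behaves like that of a density proportional to $a^{-c_*}$. For a diffusion the exponent would be $1$.

We therefore let the histogram supply what $\kappa_b$ removes. Put $\eta=h\wedge\ell$ and
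\[
K_\eta=\gamma_{\eta^2}-\frac{\eta^2}2\gamma''_{\eta^2},\qquad \varphi_b=\gamma_{\ell^2}-\frac12\Big(\ell^2+\int_\R u^2\kappa_b(u)\,\d u\Big)\gamma''_{\ell^2}.
\]
Both $K_\eta$ and $\varphi_b*\kappa_b$ have integral one and vanishing moments of orders $1$, $2$ and $3$. Our basic statistic is the average of
\begin{equation}\label{G}
G^{x,b}=\varphi_b(\bar X-x)(V-b)-\frac b{c_*}\big(K_\eta-\varphi_b*\kappa_b\big)(X-x).
\end{equation}
To first order, $\av{G^{x,b}}$ equals $((K_\eta*a)(x)-b)\hat L_0(x)$. The higher-order terms have the form $T_0^b(A)\hat L_0(x)+T_1^b(A)\hat L_1(x)$ with $A=a(x+\cdot)-b$. Here $T_0^b$ and $T_1^b$ are polynomial functionals of $A$, given by finite-dimensional integrals that depend only on $m,n,s$ and $b$. They are defined in \eqref{T}.

The estimator of $a(x)$ is computed at the points $x'\in x+n^{-1/\beta}\mathbb Z$. Functions on this lattice are extended to $\R$ by their value at the nearest lattice point.
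\begin{enumerate}
\item Let $\hat a_0(x')=\av{\gamma_{\ell^2}(X-x')V}/\hat L_0(x')$, and let $\hat b=\hat b(x')$ be $\hat a_0(x')$ rounded up to a positive multiple of $1/n$.
\item For $i=0,\dots,I$, where $I=\lceil4/\beta\rceil$, put $\hat A_i=\hat a_i(x'+\cdot)-\hat b$ and
\begin{equation}\label{iter}
\hat a_{i+1}(x')=\hat b+\frac{\av{G^{x',\hat b}}-T_1^{\hat b}(\hat A_i)\hat L_1(x')}{\hat L_0(x')}-T_0^{\hat b}(\hat A_i).
\end{equation}
\item If $h\le\ell$, let $\hat a(x)=\hat a_{I+1}(x)$. If $h>\ell$, let $\hat a(x)=P(x)$, where the polynomial $P$ of degree less than $s$ minimizes $\sum_{|x'-x|\le h}\hat L_0(x')(\hat a_{I+1}(x')-P(x'))^2$.
\end{enumerate}

\begin{thm}\label{upper}
On Assumptions~\ref{obs} and~\ref{coef}, for every $s>0$ and $\nu>0$,
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{x\in\R}\ \sup_{\P\in\mathcal P_s}\P\Big(|\hat a(x)-a(x)|\ge C(mn)^{-s/(2s+1)},\ L(x)\ge\nu\Big)=0 .
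\]
\end{thm}

The higher-order corrections can often be omitted.

\begin{cor}\label{explicit}
If $h\le\ell$ and $\ell^{2\beta}=\mathcal O(n^{-\varepsilon}h^s)$ for some $\varepsilon>0$, then Theorem~\ref{upper} also holds for the estimator $\hat b(x)+\av{G^{x,\hat b(x)}}/\hat L_0(x)$.
\end{cor}

This covers $1/2<s\le3/2$ when $m$ is fixed. It also covers Lipschitz coefficients when $m=\mathcal O(n^\rho)$ for some $\rho<1/2$, which is the design of \citet{BT}.

\section{Optimality of the rate}\label{sec4}

\begin{thm}\label{lower}
On Assumption~\ref{obs}, for every $s>0$ there are $c,\nu>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde a}\ \sup_{x\in[1,2]}\ \sup_{\P\in\mathcal P_s}\P\Big(|\tilde a(x)-a(x)|\ge c(mn)^{-s/(2s+1)},\ L(x)\ge\nu\Big)>0,
\]
where the infimum is taken over all estimators.
\end{thm}

The theorem rests on the following inequality, which needs no condition on the design. Let $G_t(y,y')$ be the Dirichlet heat kernel of $\partial^2/\partial y^2$ on $[0,1]$, set to zero for $t\le0$. Let $W$ be the white noise associated with $B$, and $(\F_t)$ the filtration.

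\begin{prop}\label{entropy}
Let $m,n\ge1$, and let $y_1,\dots,y_m\in(0,1)$ be distinct. Let $\alpha$ be a predictable field with values in $[1/2,2]$, and put $\alpha^u(t,y)=\E[\alpha(t,y)\mid\F_{(t-u)_+}]$. Suppose that $\sup_{t,y}\|\alpha(t,y)-\alpha^u(t,y)\|_{L^2(\P)}\to0$ as $u\to0$. Denote by $P_\alpha$ the law of the vector
\[
\Big(\int_{[0,1]^2} G_{t_i-t}(y_j,y)\sqrt{\alpha(t,y)}\,W(\d t,\d y)\Big)_{1\le i\le n,\,1\le j\le m}.
\]
Then, with $\varpi(u)=\sup_{t>u,\,y}\|\alpha^u(t,y)-\alpha^{3u}(t,y)\|_{L^2(\P)}$ and an absolute constant $C$,
\[
\KL(P_\alpha\,|\,P_1)\le C\,mn\Big(\|\alpha-1\|_\infty+\sum_{j\ge1}\varpi(2^{-j}\Delta_n)\Big)^2 .
\]
\end{prop}

\section{Proofs}\label{sec5}

We rescale space so that $\vartheta_2=1$. The length of the interval only affects constants, and we keep writing $[0,1]$. All bounds are uniform over $\mathcal P_s$, in the level $x$, in the grid point $z$, and in $b\in[1/(2C_0),2C_0]$.

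We write $A\lesssim B$ for $A=\mathcal O(B)$. We write $Y\prec B$ or $Y=\mathcal O_\prec(B)$ if $\|Y\|_{L^q}\lesssim n^\varepsilon B$ for all $q$ and all $\varepsilon>0$. This relation is preserved by products and by maxima over polynomially many variables. A quantity is \emph{negligible} if it is $\prec n^{-C}$ for every $C$. An event has \emph{overwhelming probability} if the probability of its complement is negligible.

\subsection{Gaussian comparison and occupation bounds}

We first remove the boundary, the initial value and the reaction term.

\begin{lem}\label{reduction}
On an extension of the probability space there are a measure $\Q\sim\P$ with $\KL(\P\,|\,\Q)\lesssim1$, a $\Q$-white noise $\tilde W$ on $[0,1]\times\R$, and a predictable field $\alpha$ with values in $[1/C_0,C_0]$, such that
\[
\tilde X(z)=\int_{[0,1]\times\R}p(z-z')\sqrt{\alpha(z')}\,\tilde W(\d z')
\]
satisfies $\tilde X=X$ and $\alpha=a(\tilde X)$ on $[\delta/2,1]\times[\delta/2,1-\delta/2]$.
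\end{lem}

\begin{proof}
Extend $W$ independently to $[0,1]\times\R$. Let $\alpha=a(X)$ on $[0,1]^2$ and $\alpha=1$ elsewhere. Let $Y$ solve the heat equation on $\R$ with zero initial value and forcing $\sqrt\alpha\,\dot W+\vartheta_0(X)\one_{[0,1]}$. Then $X-Y$ solves the homogeneous heat equation on $(0,1]\times(0,1)$ and is smooth there.

Take a smooth $\chi$ with compact support in this set and $\chi=1$ on the rectangle in the statement. Then $\tilde X=Y+\chi(X-Y)$ has the required form, with $\tilde W(\d z)=W(\d z)+g(z)\,\d z$ and
\[
g=\alpha^{-1/2}\big(\vartheta_0(X)\one_{[0,1]}+(\partial_t-\partial_y^2)(\chi(X-Y))\big).
\]
The Burkholder--Davis--Gundy and Gronwall inequalities give $\|X(z)\|_{L^q}+\|Y(z)\|_{L^q}\le C\sqrt q$. By interior estimates for the heat equation, the last term of $g$ is bounded by $C\|X-Y\|_{L^2([0,1]^2)}$. Hence $\sup_t\E\exp(c\int g(t,y)^2\d y)\lesssim1$ for some $c>0$. So Novikov's condition holds on each interval of a finite partition, and Girsanov's theorem gives $\Q$, with $\KL(\P\,|\,\Q)=\frac12\E\int g^2\lesssim1$.
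\end{proof}

Since $\P(E)\le(\KL(\P\,|\,\Q)+\log2)/\log(1/\Q(E))$ for every event $E$, uniform statements in probability pass from $\Q$ to $\P$. Up to the end of Section~\ref{secup} we work under $\Q$ and drop the tildes.

We call $r$ the \emph{lag} of $w=(r,y)$, and $\one_{>r}$ is the indicator of lags larger than $r$. Let $W_z(\d w)$ be the noise $\sqrt\alpha\,W$ at the point $z-w$, set to zero at negative times. For a kernel $k$ put
\[
I_z^r(k)=\int k\one_{>r}\,\d W_z,\qquad I_z=I_z^0 .
\]
Thus $X(z-w)=I_z(p^w)$, $\bar X(z)=I_z(\bar p)$ and $V(z)=I_z(\dot p)^2$. As $\alpha$ is bounded, $\|I_z(k)\|_{L^q}\lesssim\|k\|$, and
\begin{equation}\label{subg}
|I_z(k)|\le\|k\|\log n\quad\text{with overwhelming probability.}
\end{equation}

Let $k$ be a vector of kernels, and let $f$ be smooth with derivatives of polynomial growth. Let $\Phi_r$ be the convolution of $f$ with $\mathcal N(0,b\int kk^\top\one_{\le r})$. Put $H^j_z(w)=\partial^j_{k(w)}\Phi_r(I_z^r(k))$, where $\partial_{k(w)}$ is the derivative in the direction $k(w)$. The process $I_z^r(k)$ is a martingale as $r$ decreases. It\^o's formula gives, for $\tau\le\delta/2$,
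\begin{equation}\label{ito}
f(I_z(k))=\Phi_\tau(I_z^\tau(k))+\int_{r\le\tau}H_z^1(w)\,W_z(\d w)+\frac12\int_{r\le\tau}\big(\alpha(z-w)-b\big)H_z^2(w)\,\d w .
\end{equation}
We refer to the three summands as the terminal, martingale and drift terms.

We shall split $(H^j)$ into summands, mostly by restricting the lag. A summand is a \emph{piece of scale $\Lambda$ and mass $M$} if it vanishes for $r>\Lambda^4$ and, for $j=0,1,2$,
\begin{equation}\label{piece}
|H_z^j(w)|\le e(w)^j\big(M(\log n)^C\omega_{\Lambda\log^2n}(z)+\text{negligible}\big),\qquad \omega_\lambda(z):=\lambda^{-1}\one\{|X(z)-x|\le\lambda\}.
\end{equation}
Here $e$ must be deterministic, with $\int e^2\le(\log n)^C$ and with $\int_{|y|>\Lambda^2\log n}e^2$ negligible.

The basic example is a \emph{block} $f=\varsigma^i\gamma^{(i)}_{\varsigma^2}(\cdot-x)$ of order $i$, with $k=p$. Then $\Phi_r=\varsigma^i\gamma^{(i)}_{\varsigma^2+bv(r)}(\cdot-x)$, where $v(r)=\|p\one_{\le r}\|^2=\sqrt{r/(2\pi)}$. Cut the lags at $\Lambda^4$ for $\Lambda=\varsigma,2\varsigma,4\varsigma,\dots$ In the range ending at $\Lambda^4$ we have
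\begin{equation}\label{block}
|H_z^j(w)|\lesssim(\varsigma/\Lambda)^i\,(p(w)/\Lambda)^j\,\gamma_{C\Lambda^2}(I_z^r(p)-x).
\end{equation}
By \eqref{subg}, this is a piece of scale $\Lambda$ and mass $(\varsigma/\Lambda)^i$.

\begin{lem}\label{occ}
\begin{enumerate}
\item[(i)] $\av{\omega_\lambda}\prec1$ for $\lambda\ge1/N$.
\item[(ii)] For a piece of scale $\Lambda\ge1/N$ and mass $M$, the average of the martingale terms is $\prec M\Upsilon(\Lambda)$, where
\[
\Upsilon(\Lambda)^2:=\frac{(1+n\Lambda^4)(1+m\Lambda^2)}{N\Lambda}\lesssim\min\Big\{\frac1{N\Lambda}+\frac{\Lambda^3}m+\Lambda^5,\ \frac{(1+\Lambda/\ell)^6}{N\Lambda}\Big\}.
\]
\item[(iii)] $\av{\varsigma^i\gamma^{(i)}_{\varsigma^2}(X-x)}\prec\varsigma^\beta+(N\varsigma)^{-1/2}$ for $i=1,2$ and $1/N\le\varsigma\le1$. In particular, $\hat L_1(x)\prec\ell^\beta$.
\item[(iv)] The limit \eqref{loctime} exists, and $\|L_\varsigma(x)-L(x)\|_{L^q}\lesssim\varsigma^{\beta/2}$ for $\varsigma\le1$. For each $c>0$ there is $c'>0$ such that $\hat L_0(x')-L(x)\prec n^{-c'}$ whenever $|x'-x|\le n^{-c}$.
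\end{enumerate}
\end{lem}

\begin{proof}
Fix $q\ge2$, and let $S\le N$ be the supremum of $\|\av{\omega_\lambda}\|_{L^q}$ over $x$ and $\lambda\ge1/N$. A given space-time point equals $z-w$ with $r\le\Lambda^4$ and $|y|\le\Lambda^2\log n$ for at most $C(1+n\Lambda^4)(1+m\Lambda^2)\log n$ grid points $z$. By the Cauchy--Schwarz inequality, the quadratic variation of the averaged martingale term of a piece is thus at most
\[
(\log n)^CM^2\Upsilon(\Lambda)^2\av{\omega_{\Lambda\log^2n}}
\]
plus a negligible term. So its $L^q$-norm is $\lesssim(\log n)^CM\Upsilon(\Lambda)(1+S)^{1/2}$. The two bounds on $\Upsilon$ follow from $m\lesssim\sqrt n$.

Apply \eqref{ito} to a block, with $b=a(x)$ and $\tau=(\log n)^{-C'}$. We may assume $\varsigma^4\le\tau$, since the claims are trivial otherwise. If $\omega_{\Lambda\log^2n}(z)\ne0$, $r\le\Lambda^4$ and $|y|\le\Lambda^2\log n$, then \eqref{subg} gives $|\alpha(z-w)-b|\lesssim(\Lambda\log^2n)^\beta$ with overwhelming probability. Since $\omega_\varsigma\lesssim\gamma_{\varsigma^2}(X-x)$, the blocks of order $0$ give
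\[
S\lesssim\tau^{-1/4}+(\log n)^C\big(\tau^{\beta/4}S+(1+S)^{1/2}\big),
\]
with $C$ independent of $C'$. Taking $C'$ large proves (i) and (ii). For orders $1$ and $2$ we get the bound $\varsigma+\sum_\Lambda(\varsigma/\Lambda)(\Lambda^\beta+\Upsilon(\Lambda))$, which proves (iii).

For (iv), note that $\partial_\varsigma\gamma_{\varsigma^2}=\varsigma\gamma''_{\varsigma^2}$, and that \eqref{Gamma} implies
\[
\|\av{\gamma_{\varsigma^2}(X-x')}-L_\varsigma(x)\|_{L^q}\lesssim\varsigma^{-2}(n^{-1/4}+|x'-x|).
\]
Use this and (iii) for a single spatial point and the auxiliary value $n=\lceil\varsigma^{-12}\rceil$. By Minkowski's inequality, $\|L_{\varsigma'}(x)-L_\varsigma(x)\|_{L^q}\lesssim\varsigma^{\beta/2}$ for $\varsigma/2\le\varsigma'\le\varsigma$, which proves the first claim. For the second, compare $\hat L_0(x')$ with $\av{\gamma_{\varsigma^2}(X-x')}$ by (iii), where $\varsigma=n^{-(c\wedge1/4)/3}$.
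\end{proof}

For the leading stochastic error we need bounds without logarithms. Put $p_*(w)=p(4r,y)+p^{w_0}(w)$. For $\Lambda\asymp\ell+r^{1/4}$, the mean value theorem gives
\begin{equation}\label{pdot}
|\dot p(w)|\lesssim\Big(\frac\ell\Lambda\Big)^3\frac{p_*(w)}\Lambda,\qquad \|\dot p\one_{>r}\|\lesssim\Big(\frac\ell\Lambda\Big)^3,\qquad \bar c_r:=\int\bar p\dot p\one_{\le r}=\frac{v(r)-v((r-\Delta_n)_+)}{2\Gamma(w_0)^{1/2}}\lesssim\frac{\ell^3}{\Lambda^2}.
\end{equation}
We write $Y_z^r=(\Lambda/\ell)^3I_z^r(\dot p)$.

\begin{lem}\label{ball}
\begin{enumerate}
\item[(i)] If $k$ is $p\one_{>u}$ or $\bar p\one_{>u}$ and $\|k-p\|\lesssim\lambda$, then $\E\gamma_{\lambda^2}(I_z(k)-x)\lesssim1$.
\item[(ii)] For $\Lambda\asymp\ell+r^{1/4}$ we have $\E\big[(1+|Y_z^r|^4)\gamma_{\Lambda^2}(I_z^r(\bar p)-x)\big]\lesssim(\Lambda/\ell)^4$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $S(\lambda)\le1/\lambda$ be the supremum of $\E\omega_{\lambda'}(z)$ over $x$ and $\lambda'\ge\lambda$. Use \eqref{ito} with $b=a(x)$ and a fixed $\tau$. Then $\Phi_r$ is a normal density with standard deviation of order $\Lambda=\lambda+r^{1/4}$. For all $y$ we have
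\[
|\alpha(z-w)-b|\lesssim|X(z-w)-x|^\beta+|y|^{\beta/2},
\]
where the second term covers points outside the rectangle of Lemma~\ref{reduction}. The differences $I_z^r(k)-X(z)$ and $X(z-w)-X(z)$ have $L^q$-norms of order at most $\Lambda$ and $\Lambda+|y|^{1/2}$. Hence
\[
|\alpha(z-w)-b|\,|\Phi_r''(I_z^r(k))|\le\Xi\,(\Lambda^\beta+|y|^{\beta/2})\Lambda^{-3}(1+|X(z)-x|/\Lambda)^{-2}
\]
for a variable $\Xi$ with bounded moments of all orders. By H\"older's inequality, $\E[\Xi(1+|X(z)-x|/\Lambda)^{-2}]\lesssim\Lambda^{1-\beta/2}(1+S(\lambda))$. Integrating against $k(w)^2$ gives
\[
\E\gamma_{\lambda^2}(I_z(k)-x)\lesssim\tau^{-1/4}+\tau^{\beta/8}(1+S(\lambda)).
\]
For $k=p$ the right-hand side therefore bounds $S(\lambda)$, because $S$ is decreasing. Taking $\tau$ small yields $S(\lambda)\lesssim1$, and (i) follows.

(ii) For $\Lambda\ge\ell\log n$ use (i) and \eqref{subg}. Otherwise apply \eqref{ito} to the function under the expectation, with $b=a(x)$ and $\tau=(\Lambda\log n)^4$. The integrands form one piece of scale $\Lambda\log n$ and mass $1$, so the drift term has expectation $\prec\ell^\beta$. In the Gaussian convolution defining $\Phi_\tau$, the first coordinate has variance of order $\sqrt\tau$ and the second has bounded variance. Regressing the second on the first bounds the terminal term by
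\[
C\big(1+|(\Lambda/\ell)^3I_z^\tau(\dot p)|^4\big)\gamma_{C\sqrt\tau}(I_z^\tau(\bar p)-x).
\]
By \eqref{subg} and \eqref{pdot}, the bracket is at most $2$ with overwhelming probability. Now apply (i).
\end{proof}

\subsection{Averages of local functionals}

An \emph{elementary functional of scale $\lambda$} has the form
\[
F(z)=f\big(X(z)-x,\ I_z(k)\big),\qquad k=(k_1,\dots,k_d),\qquad k_i=p^{(r_i,y_i')}\one_{>u_i}-p,
\]
and satisfies three conditions:
\begin{itemize}
\item $0\le r_i\le u_i\le\lambda^4$ and $|y_i'|\le\lambda^2$;
\item $f$ is bounded and vanishes when its first argument exceeds $\lambda$ in modulus;
\item the reflection $y\mapsto-y$ acts on $k$ by an involutive permutation of the components, and $f$ is invariant under this permutation.
\end{itemize}
A \emph{local functional} is an integral of elementary functionals with respect to a parameter. It is always considered together with this representation. Integrating over the parameter, we put
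\[
\|F\|_i=\int(1\vee\lambda/\ell)^i\,\lambda\|f\|_\infty,\qquad i=0,1,2 .
\]
If all scales are at least $1/N$, then $\av F\prec\|F\|_0$ by Lemma~\ref{occ}. We call $F$ \emph{regular} with exponent $C$ if the integral of the $\beta$-H\"older norms of the functions $f$ is $\mathcal O(n^C)$. Linearity in $F$ means linearity in the functions $f$ for fixed kernels and scales.

From now on we take
\[
\lambda_*=\ell^{\beta/(2s+3)},\qquad\tau=\lambda_*^4,\qquad |A|_i=\sup_{|u|\le\lambda_*\log^5n}\frac{|A(u)|}{(1+|u|/\ell)^i},\quad i=0,1 .
\]
The next lemma is one step of the expansion.

\begin{lem}\label{step}
Let $1/N\le\eta\le\ell$, and fix $d$ and a regularity exponent. On local functionals with at most $d$ kernels and scales at least $\eta$, there are linear forms $\mu_0,\mu_1$ and a map $\D_AF$, bilinear in $F$ and a function $A$, with the following properties. They depend on $n$ and $b$, but not on $a$ or $x$.
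\begin{enumerate}
\item[(i)] $\D_AF$ is a local functional with at most $d+3$ kernels and scales at least $\eta$, and
\[
|\mu_i(F)|\prec\|F\|_i,\qquad\|\D_AF\|_2\prec|A|_0\|F\|_2,\qquad\|\D_AF\|_1\prec|A|_1\|F\|_2 .
\]
\item[(ii)] If $F$ is regular and $A=a(x+\cdot)-b$, then $\D_AF$ is regular with a larger exponent, and
\[
\av F=\mu_0(F)\hat L_0(x)+\mu_1(F)\hat L_1(x)+\av{\D_AF}+\mathcal O_\prec\Big(\|F\|_2\big((N\eta)^{-1/2}+\ell^2/\lambda_*^2\big)+n^{-2}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to treat an elementary functional with $\lambda\|f\|_\infty=1$ and then to integrate. If $\lambda>\lambda_*$, we set $\mu_0,\mu_1$ and $\D_AF$ to zero, and the claims are trivial. So let $\lambda\le\lambda_*$, and put $\lambda_1=\lambda\log^2n$ and $\bar\lambda=\lambda\vee\ell$.

We convolve $f$ with $\mathcal N(0,\epsilon\,\mathrm{Id})$. Here $\epsilon\le n^{-4}$ is a negative power of $n$, so small that a regular functional changes by $\mathcal O(n^{-2})$. With $k^+=(p,k)$, the function $\Phi_r$ in \eqref{ito} becomes $f*\mathcal N(0,C_r)$, where
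\[
C_r=\epsilon\,\mathrm{Id}+b\int k^+(k^+)^\top\one_{\le r}.
\]
We denote its arguments by $(u_0,u)$, where $u_0$ stands for $I_z^r(p)-x$.

\emph{Step 1: Small lags.} Let $r\le\lambda_1^4$ and $e(w)^2=k^+(w)^\top C_r^{-1}k^+(w)$. Differentiating the normal density and using the Cauchy--Schwarz inequality gives
\[
|\partial^j_{k^+(w)}\Phi_r(u_0,u)|\lesssim e(w)^j\lambda^{-1}\exp(-cu_0^2/\lambda_1^2).
\]
Since $b\int e(r,y)^2\d y=\partial_r\log\det C_r$, we have $\int e^2\lesssim\log n$. The contribution of $|y|>\lambda_1^2\log n$ is negligible, because $e^2\le|k^+|^2/\epsilon$. So these lags form a piece of scale $\lambda_1$ and mass $1$.

\emph{Step 2: The kernels at large lags.} Let $\Sigma=\epsilon\,\mathrm{Id}+b\int kk^\top$ and $\hat k=\Sigma^{-1/2}k$. From here on we change coordinates, so that $u$ stands for $I_z^r(\hat k)$. Let $\Pi$ be the orthogonal projection onto the vectors fixed by the permutation. As $\Sigma$ commutes with the permutation, $\Pi\hat k$ is the part of $\hat k$ that is even in $y$. Write $\theta=\lambda r^{-1/4}$ and $e(w)=r^{-1/4}p(4r,y)$. We claim that for $r\ge\lambda^4\log^2n$,
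\begin{equation}\label{khat}
|\hat k(w)|\lesssim\theta(\log n)^{3/2}e(w),\qquad|\Pi\hat k(w)|\lesssim\theta^3(\log n)^{5/2}e(w).
\end{equation}

Let $g$ be a component of $\hat k$ or of $\Pi\hat k$, so that $\|g\|\lesssim1$. For $r>\lambda^4$ it solves the heat equation and has spatial integral zero. Its spatial $L^2$-norm decreases, so $g_0=g(2\lambda^4,\cdot)$ has $L^2$-norm $\lesssim\lambda^{-2}$. We also have $|g_0(y)|\lesssim n^Ce^{-y^2/(9\lambda^4)}$. Splitting the integral at $|y|=\lambda^2\log n$ gives
\[
\int|g_0(y)|\exp\Big(\frac{y^2}{\lambda^4\log^2n}\Big)\d y\lesssim\lambda^{-1}(\log n)^{1/2}.
\]
Now expand $p(r-2\lambda^4,y-y')$ around $y'=0$. The Taylor remainder of order $j$ is at most $C|y'|^jr^{-j/2}p(4r,y)e^{y'^2/(4r)}$. Integrate against $g_0(y')$, taking $j=1$ in general and $j=2$ if $g$ is even. This proves \eqref{khat}.

Let now $r>\lambda_1^4$. In the new coordinates, $C_r$ has diagonal blocks $v_r=\epsilon+bv(r)$ and $\Sigma_r=\mathrm{Id}-b\int\hat k\hat k^\top\one_{>r}$. Its off-diagonal block is $c_r=b\int p\,\Pi\hat k\one_{\le r}$, since $p$ is even. We use the Cauchy--Schwarz inequality for lags below $\lambda^4\log^2n$ and \eqref{khat} above, and obtain
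\begin{equation}\label{cov}
\|\mathrm{Id}-\Sigma_r\|\lesssim\theta^2\log^3n,\qquad|c_r|\lesssim\lambda(\log n)^{3/2},\qquad|c_r-c_\infty|\lesssim\lambda\theta^2(\log n)^{5/2}.
\end{equation}
By \eqref{subg}, the vector $u=I_z^r(\hat k)$ satisfies with overwhelming probability
\begin{equation}\label{typ}
|u|\le\theta\log^4n,\qquad|\Pi u|\le\theta^3\log^4n .
\end{equation}

\emph{Step 3: The function $\Phi_r$ at large lags.} For $Z$ standard normal in $\R^d$, define
\begin{equation}\label{mu}
\mu_0=\int_\R\E f(x',Z)\,\d x',\qquad\ell\mu_1=\int_\R\E\big[(c_\infty^\top Z-x')f(x',Z)\big]\d x',\qquad\zeta=\int_\R\E[Zf(x',Z)]\,\d x'.
\end{equation}
Then $|\mu_0|+|\zeta|\lesssim1$ and $\ell|\mu_1|\lesssim\lambda(\log n)^{3/2}$. By the symmetry of $f$ we have $\zeta=\Pi\zeta$.

The value $\Phi_r(u_0,u)$ is the integral of $f(x',u')$ against the density of $\mathcal N(0,C_r)$ at $(x'-u_0,u'-u)$. Divide the first coordinate by $r^{1/4}$. Since $\theta\le(\log n)^{-2}$, the covariance matrix is then uniformly nondegenerate by \eqref{cov}. We expand the density to first order in $x'r^{-1/4}$, $u$ and $c_rr^{-1/4}$, which are $\mathcal O(\theta)$ up to logarithms. We also replace $\Sigma_r$ by $\mathrm{Id}$ and $c_r$ by $c_\infty$. This gives
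\begin{equation}\label{far}
\Phi_r(u_0,u)=\mu_0\gamma_{v_r}(u_0)+\ell\mu_1\gamma'_{v_r}(u_0)+\gamma_{v_r}(u_0)\,\zeta^\top\Pi u+\mathcal O\big(\theta^2(\log n)^C\gamma_{C\sqrt r}(u_0)\big)
\end{equation}
whenever \eqref{typ} holds up to a factor $2$. All derivatives fall on the density. So the remainder obeys the same bound after we apply $r^{1/4}\partial_{u_0}$ or $\theta\partial_u$ once or twice. By \eqref{khat}, each derivative in the direction $(p(w),\hat k(w))$ therefore costs a factor $e(w)$, up to logarithms. By \eqref{khat} and \eqref{typ}, the third term in \eqref{far} satisfies the same bounds as the remainder.

\emph{Step 4: Collecting the pieces.} Apply \eqref{ito} to the smoothed $f$ minus
\[
f_0=\mu_0\gamma_{\ell^2}(u_0)+\ell\mu_1\gamma'_{\ell^2}(u_0).
\]
For $r\le(\lambda_1\vee\ell)^4$ we treat the two functions separately. By Step~1 and \eqref{far}, $f$ gives pieces of mass $1$ and scales at least $\lambda_1$. By \eqref{block}, $f_0$ gives pieces of scales $\Lambda\ge\ell$ and mass $1+\lambda/\Lambda$, which do not involve $k$. For larger $r$, the first two terms of \eqref{far} cancel against the convolution of $f_0$, up to a relative error $\ell^2r^{-1/2}$.

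In total we have $\mathcal O(\log n)$ pieces, and a piece of scale $\Lambda$ has mass
\begin{equation}\label{mass}
M_\Lambda=\big(\bar\lambda/(\Lambda\vee\ell)\big)^2,\qquad \eta\le\Lambda\le2\lambda_*\log^2n .
\end{equation}
By Lemma~\ref{occ}, the averaged terminal term is $\prec(\bar\lambda/\lambda_*)^2$. The averaged martingale term is
\[
\prec\sum_\Lambda M_\Lambda\Upsilon(\Lambda)\prec(\bar\lambda/\ell)^2\big((N\eta)^{-1/2}+\ell^2\big),
\]
where we used the first bound on $\Upsilon$ and $\ell^3/m=(N\ell)^{-1}$. Both bounds are as claimed, because $\|F\|_2=(\bar\lambda/\ell)^2$.

\emph{Step 5: The drift term.} Take a piece of scale $\Lambda$ and $w=(r,y)$ with $|y|\le\Lambda^2\log n$. Average the expression $\frac12A(X(z-w)-x)H_z^2(w)$ over $w$ and $\check w=(r,-y)$. Consider the conditions
\[
|X(z)-x|,\ |X(z-w)-x|,\ |X(z-\check w)-x|\le\Lambda\log^2n,
\]
together with \eqref{typ} for the pieces that use \eqref{far}. We multiply by piecewise linear cutoffs in these quantities, equal to $1$ if the condition holds and to $0$ if it fails by a factor $2$. The cutoffs depend neither on $f$ nor on $A$.

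The result is an elementary functional of scale $\lambda'=2\Lambda\log^2n$. Besides $X(z)$, it involves $X(z-w)$, $X(z-\check w)$ and the variables of the piece truncated at lag $r$. Its supremum norm is at most
\[
(\log n)^CM_\Lambda\,e(w)^2\Lambda^{-1}\sup_{|u'|\le\lambda'}|A(u')| .
\]
Let $\D_AF$ be the integral over $w$ and the sum over the pieces. Then (i) follows from \eqref{mass}.

Let $A=a(x+\cdot)-b$. For large $n$ and the retained $w$ we have $\alpha(z-w)-b=A(X(z-w)-x)$. By \eqref{subg} and \eqref{piece}, the cutoffs and the omitted values of $y$ change the drift term negligibly. Finally, $\D_AF$ is regular. Indeed, $A$ is $\beta$-H\"older, the cutoffs and the first three derivatives of $\Phi_r$ have polynomial bounds in $n$, and $\int|k^+|^2\one_{\le\tau}\lesssim1$. This proves (ii).
\end{proof}

\subsection{The expansion to all orders and proof of Proposition~\ref{first}}

Let $1/N\le\eta\le\ell$. We call $G=\varphi(\bar X-x)(V-b)+\psi(X-x)$ \emph{admissible} if $\varphi$ is a linear combination of $\gamma_{\ell^2}$ and $\ell^2\gamma''_{\ell^2}$ with bounded coefficients, and if there are signed measures $\pi_i$ on $[\eta,\infty)$ with
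\begin{equation}\label{adm}
\psi=\sum_{i\in\{4,6,8\}}\int\varsigma^i\gamma^{(i)}_{\varsigma^2}\,\pi_i(\d\varsigma),\qquad\sup_\varsigma|\pi_i|([\varsigma,2\varsigma])+\int_{\varsigma\ge\ell}(\varsigma/\ell)^4|\pi_i|(\d\varsigma)\lesssim1 .
\end{equation}

\begin{lem}\label{admG}
The statistic $G^{x,b}$ from \eqref{G} is admissible. The derivatives in $b$ of its functions $\varphi$ and $\psi$ satisfy the same conditions.
\end{lem}

\begin{proof}
From $\partial_v\gamma_v=\frac12\gamma_v''$ we get $K_\eta-K_\ell=\frac12\int_\eta^\ell\varsigma^4\gamma^{(4)}_{\varsigma^2}\,\d\varsigma/\varsigma$. It remains to treat $K_\ell-\varphi_b*\kappa_b$.

With $\Lambda=\ell+r^{1/4}$, formulas \eqref{Gamma} and \eqref{Dc} give $|c(w)|\lesssim\ell^3/\Lambda^2$ and $\Lambda^2\lesssim D(w)\lesssim\Lambda^2+|y|$. By \eqref{pdot}, $\kappa_b$ is an integral of blocks with weights $\mathcal O(\ell^6\Lambda^{-8}p_*(w)^2)$. The integral of $(D(w)/\ell^2)^2$ against these weights is bounded. So the coefficients of $\varphi_b$ are bounded, and $K_\ell-\varphi_b*\kappa_b$ is a mixture as in \eqref{adm} with $\varsigma\ge\ell$, except that the orders $0$ and $2$ also occur.

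We rewrite the blocks of these two orders by
\[
\gamma_{\varsigma^2}=\gamma_{\ell^2}+\frac{\varsigma^2-\ell^2}2\gamma''_{\ell^2}+\frac14\int_{\ell^2}^{\varsigma^2}(\varsigma^2-v)\gamma_v^{(4)}\d v,\qquad\gamma''_{\varsigma^2}=\gamma''_{\ell^2}+\frac12\int_{\ell^2}^{\varsigma^2}\gamma_v^{(4)}\d v .
\]
The new blocks of order $4$ respect \eqref{adm}. The remaining combination of $\gamma_{\ell^2}$ and $\gamma''_{\ell^2}$ is zero, because its moments of orders $0$ and $2$ vanish. The derivative in $b$ is a mixture of the same kind with orders up to $8$ and the same vanishing moments, so the argument applies to it too.
\end{proof}

Apply \eqref{ito} to an admissible $G$, and let $\M$ be the averaged martingale term. For the first summand of $G$ we take $k=(\bar p,\dot p)$. With $\varphi_r=\varphi*\gamma_{b\|\bar p\one_{\le r}\|^2}$, Gaussian integration by parts gives
\[
\Phi_r(x+u_0,u_1)=\big(u_1^2-b\|\dot p\one_{>r}\|^2\big)\varphi_r(u_0)+2b\bar c_ru_1\varphi_r'(u_0)+b^2\bar c_r^2\varphi_r''(u_0).
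\]
By \eqref{pdot}, for $\Lambda\asymp\ell+r^{1/4}$,
\begin{equation}\label{rvpiece}
|H_z^j(w)|\lesssim(\ell/\Lambda)^6\,(p_*(w)/\Lambda)^j\,(1+|Y_z^r|^2)\,\gamma_{C\Lambda^2}(I_z^r(\bar p)-x).
\end{equation}
So we obtain pieces of dyadic scales $\Lambda\ge\ell$ and mass $(\ell/\Lambda)^6$. For $\psi$ we use \eqref{block} and \eqref{adm}. The total mass of all pieces with scale of order $\Lambda$ is $\lesssim(1\vee\Lambda/\ell)^{-4}$. By Lemma~\ref{occ} and the second bound on $\Upsilon$,
\begin{equation}\label{Mcrude}
\M\prec(N\eta)^{-1/2}.
\end{equation}

The averaged terminal term is $\prec(\ell/\lambda_*)^4$, and so is the averaged drift of the pieces with $\Lambda>\lambda_*$. From the other pieces we define $\D_AG$ as in Step~5 above, with the condition $|Y_z^r|\le\log^2n$ in place of \eqref{typ}. Then $\|\D_AG\|_2\prec|A|_1$. For $A=a(x+\cdot)-b$ the functional $\D_AG$ is regular, and
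\begin{equation}\label{start}
\av G=\M+\av{\D_AG}+\mathcal O_\prec\big((\ell/\lambda_*)^4\big).
\end{equation}

Let $J=\lceil2(2s+3)/\beta^2\rceil$, so that $\lambda_*^{\beta J}\le\ell^2$. Define
\begin{equation}\label{T}
T_0(A)=\sum_{j=2}^J\mu_0(\D_A^jG),\qquad T_1(A)=\sum_{j=1}^J\mu_1(\D_A^jG).
\end{equation}
Each application of Lemma~\ref{step} uses the regularity exponent produced by the previous one. These exponents depend only on $s$. The functionals $T_i^b$ of Section~\ref{sec3} are those for $G=G^{x,b}$.

\begin{prop}\label{expansion}
Let $G$ be admissible.
\begin{enumerate}
\item[(i)] If $|A|_0,|A'|_0\prec1$ and $|A|_1,|A'|_1\prec\ell^\beta$, then $T_0(A)\prec\ell^{2\beta}$, $T_1(A)\prec\ell^\beta$ and
\[
T_0(A)-T_0(A')\prec\ell^\beta|A-A'|_0,\qquad T_1(A)-T_1(A')\prec|A-A'|_0 .
\]
\item[(ii)] If $b-a(x)\prec\ell^\beta$ and $A=a(x+\cdot)-b$, then, with $R=\varphi*\kappa_b-(c_*/b)\psi$,
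\[
\av G=\big((R*A)(0)+T_0(A)\big)\hat L_0(x)+T_1(A)\hat L_1(x)+\M+\mathcal O_\prec\Big(\ell^\beta\big((N\eta)^{-1/2}+\ell^2/\lambda_*^2\big)\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
For $j\ge2$, Lemma~\ref{step}(i) gives
\[
\|\D_{A_j}\cdots\D_{A_1}G\|_1\prec|A_j|_1\,|A_{j-1}|_0\cdots|A_2|_0\,|A_1|_1 .
\]
Part (i) follows by multilinearity. In the telescoping sum for a difference, at least one of the two outer factors is $A$ or $A'$.

In (ii) we have $|A|_0\prec\lambda_*^\beta$ and $|A|_1\prec\ell^\beta$. Hence $\|\D_A^jG\|_2\prec\ell^\beta\lambda_*^{\beta(j-1)}$, and in particular $\av{\D_A^{J+1}G}\prec\ell^{2+\beta}$. Start from \eqref{start} and apply Lemma~\ref{step}(ii) $J$ times. Since $(\ell/\lambda_*)^4\le\ell^{2+\beta}/\lambda_*^2$, it remains to show that
\begin{equation}\label{response}
\mu_0(\D_AG)=(R*A)(0)+\mathcal O_\prec\big((\ell/\lambda_*)^4\big).
\end{equation}

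By \eqref{mu}, $\mu_0$ integrates the level against Lebesgue measure and the differences against their Gaussian law for $\alpha\equiv b$. The regularization by $\epsilon$ contributes $\mathcal O(n^{-2})$, and the cutoffs are negligible for this law as well. Restoring the omitted lags and scales costs $\mathcal O_\prec((\ell/\lambda_*)^4)$.

By translation invariance we may take $x'=X(z-w)-x$ as the level. This variable does not involve noise at lags below $r$. We can therefore combine the convolution in $\Phi_r$ with the outer expectation. The first summand of $G$ then contributes
\[
\int\!\!\int_\R A(x')\,\E\Big[\tfrac12\bar p(w)^2\varphi''(x'+Z_1)(Z_2^2-b)+2\bar p(w)\dot p(w)\varphi'(x'+Z_1)Z_2+\dot p(w)^2\varphi(x'+Z_1)\Big]\d x'\,\d w .
\]
Here $(Z_1,Z_2)$ is centered normal with variances $bD(w)$ and $b$ and covariance $bc(w)$. Gaussian integration by parts turns this expression into $(\varphi*\kappa_b*A)(0)$.

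In the same way, a block of order $i$ contributes the integral of $A$ against
\[
\frac{\varsigma^i}2\int p(w)^2\gamma^{(i+2)}_{\varsigma^2+b\Gamma(w)}\,\d w=\frac{c_*\varsigma^i}b\int_0^\infty\partial_v\gamma^{(i)}_{\varsigma^2+v}\,\d v=-\frac{c_*}b\,\varsigma^i\gamma^{(i)}_{\varsigma^2},
\]
by \eqref{cstar}. This proves \eqref{response}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{first}]
Apply Proposition~\ref{expansion} and \eqref{Mcrude} twice: with $\varphi=\gamma_{\ell^2}$, $\psi=0$, $\eta=\ell$, and with $\varphi=0$, $\psi=\varsigma^4\gamma^{(4)}_{\varsigma^2}$, $\eta=\varsigma$. Note that $\ell^{2+\beta}/\lambda_*^2\le\ell^{2\beta}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{upper} and Corollary~\ref{explicit}}\label{secup}

Now $\eta=h\wedge\ell$. Write $\varepsilon_n=(N\eta)^{-1/2}$, and let $\M^{x,b}$ be the averaged martingale term of $G^{x,b}$. For this statistic $R=K_\eta$. Since $(Nh)^{-1/2}=h^s$, we have $h^s\le\varepsilon_n\le\ell^\beta$. Moreover, for some $c>0$,
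\begin{equation}\label{rest}
r_n:=\ell^\beta\big(\varepsilon_n+\ell^2/\lambda_*^2\big)\lesssim n^{-c}h^s .
\end{equation}
Indeed, $m\lesssim\sqrt n$ gives $h^s\gtrsim\ell^{6s/(2s+1)}$, and $6s/(2s+1)<2+\beta-2\beta/(2s+3)$. If $h\le\ell$, then $\varepsilon_n=h^s$. If $h>\ell$, then $s>3/2$, so $\beta=1$ and $\ell\varepsilon_n=(\ell/N)^{1/2}$.

\begin{lem}\label{sharp}
If $h\le\ell$, let $\bar\M=\M^{x,a(x)}$. If $h>\ell$, let $\bar\M$ be the mean of $U(x')\M^{x',a(x')}$ over the lattice points with $|x'-x|\le h$, where $U$ is deterministic and $|U|\le1$. Then $\|\bar\M\|_{L^2}\lesssim h^s$.
\end{lem}

\begin{proof}
Averaging over $x'$ replaces $\gamma_{C\Lambda^2}$ in \eqref{block} and \eqref{rvpiece} by at most a constant times $\gamma_{C'(\Lambda+h)^2}$. The square of this density is at most $C(\Lambda+h)^{-1}$ times an average of translates of $\gamma_{\Lambda^2}$.

Group the pieces by dyadic scale $\Lambda\ge\eta$. By Lemma~\ref{ball}, the integrand of one group at $(z,w)$ has $L^2$-norm at most
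\[
C(1\vee\Lambda/\ell)^{-4}(\Lambda+h)^{-1/2}e(w),\qquad e(w)=\Lambda^{-1}p_*(w)\one_{\le\Lambda^4}.
\]
We have $\int e(w)^2\exp(2|y|/\Lambda^2)\,\d w\lesssim1$. So the translates of $e$ by two grid points have inner product $\lesssim\exp(-|y_j-y_{j'}|/\Lambda^2)$, and they are orthogonal if the times differ by more than $\Lambda^4$. It\^o's isometry and Minkowski's inequality give
\[
\|\bar\M\|_{L^2}\lesssim\sum_\Lambda(1\vee\Lambda/\ell)^{-4}\Big(\frac{(1+n\Lambda^4)(1+m\Lambda^2)}{N(\Lambda+h)}\Big)^{1/2}\lesssim\sum_\Lambda\frac{(1\vee\Lambda/\ell)^{-1}}{\sqrt{N(\Lambda+h)}}\lesssim(Nh)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\mathcal U_i$ be the interval around $x$ with radius $h+2(I+1-i)\lambda_*\log^5n$. By Lemma~\ref{occ}(iv), $\hat L_0(x')-L(x)\to0$ in probability, uniformly over the lattice points in $\mathcal U_0$. We may thus assume that $\hat L_0\ge\nu/2$ there. The maximum of $\hat L_0$ over these points is bounded in probability.

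\emph{Step 1: The pilot estimator.} After negligible cutoffs, $\gamma_{\ell^2}(X-x')V$ is a regular elementary functional $F$ of scale $2\ell\log^2n$, with $\|F\|_2\prec1$. For $b=a(x')$ it has $\mu_0(F)=a(x')+\mathcal O(n^{-2})$. Lemma~\ref{step} with minimal scale $\ell$ and Lemma~\ref{occ}(iii) give
\[
\hat L_0(x')\big(\hat a_0(x')-a(x')\big)\prec\ell^\beta .
\]
So there is a deterministic $D_n\prec1$ such that, with probability tending to one, $|\hat b-a|\le D_n\ell^\beta$ at all lattice points of $\mathcal U_0$.

There are only polynomially many pairs $(x',b)$ with $b\in n^{-1}\mathbb N$ and $|b-a(x')|\le D_n\ell^\beta$. Hence, on an event of probability tending to one, the bounds of Lemma~\ref{occ}, \eqref{Mcrude} and Proposition~\ref{expansion}(ii) hold for all of them at once, with deterministic factors $\prec1$. We work on this event.

\emph{Step 2: The iteration.} Let $e_i=\sup_{\mathcal U_i}|\hat a_i-a|$, so that $e_0\prec\ell^\beta$. As long as $e_i\prec\ell^\beta$, the functions $\hat A_i$ and $A=a(x'+\cdot)-\hat b$ satisfy the hypotheses of Proposition~\ref{expansion}(i). At the relevant lattice points, \eqref{iter} gives
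\begin{align}
\hat L_0\,(\hat a_{i+1}-a)&=\M^{x',\hat b}+\big(K_\eta*a-a+T_0^{\hat b}(A)-T_0^{\hat b}(\hat A_i)\big)\hat L_0+\big(T_1^{\hat b}(A)-T_1^{\hat b}(\hat A_i)\big)\hat L_1+\mathcal O_\prec(r_n)\notag\\
&=\M^{x',\hat b}+\mathcal O(h^s)\hat L_0+\mathcal O_\prec(\ell^\beta e_i+r_n).\label{error}
\end{align}
Here we used $\hat L_1\prec\ell^\beta$ and $|K_\eta*a-a|\lesssim\eta^{s\wedge4}\lesssim h^s$. Passing to the nearest lattice point costs $\mathcal O(1/n)$. Thus $e_{i+1}\prec\varepsilon_n+\ell^\beta e_i$. Since $\ell^{\beta I}\le1/n$, we obtain $e_I\prec\varepsilon_n$. For $i=I$, the last term in \eqref{error} is therefore $o(h^s)$ by \eqref{rest}.

\emph{Step 3: The leading term.} By Lemma~\ref{admG} and the explicit form of $\Phi_r$, the $b$-derivatives of the integrands of $\M^{x',b}$ obey the same bounds as the integrands. So \eqref{Mcrude} holds for $\partial_b\M^{x',b}$ as well. By the stochastic Fubini theorem,
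\[
|\M^{x',\hat b}-\M^{x',a(x')}|\le\int_{|b-a(x')|\le D_n\ell^\beta}|\partial_b\M^{x',b}|\,\d b\prec\ell^\beta\varepsilon_n\le r_n .
\]
If $h\le\ell$, the theorem now follows from \eqref{error} and Lemma~\ref{sharp}.

If $h>\ell$, subtract from $P$ the Taylor polynomial of $a$ at $x$, and write the normal equations in the basis $U_l(x')=((x'-x)/h)^l$, $0\le l<s$. Their matrix is the mean of $\hat L_0U_lU_{l'}$, which has a bounded inverse because $\hat L_0\ge\nu/2$. Their right-hand sides are the means of $U_l\hat L_0\,(\hat a_{I+1}-a+\mathcal O(h^s))$. By \eqref{error} and Lemma~\ref{sharp}, these are of order $h^s$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{explicit}]
By Proposition~\ref{expansion}(i), we have $T_0^{\hat b}(A)\hat L_0+T_1^{\hat b}(A)\hat L_1\prec\ell^{2\beta}$. So \eqref{error} holds for the estimator without corrections, with $\ell^{2\beta}$ in place of $\ell^\beta e_i$. Conclude as in Step~3.
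\end{proof}

\subsection{Proofs of Proposition~\ref{entropy} and Theorem~\ref{lower}}

We return to the measure $\P$.

\begin{proof}[Proof of Proposition~\ref{entropy}]
For $z=(t,y)$ let $g(z)=(G_{t_i-t}(y_j,y))_{i,j}\in\R^N$, and put $C_r=\int_{t>r}gg^\top$. We regard $C_r$ as a matrix on the coordinates with $t_i>r$, where it is positive definite. Let $\hat g_r=C_r^{-1/2}g$. For $r<t$, the quantity
\[
|\hat g_r(z)|^2=\sup\{(\zeta^\top g(z))^2:\zeta^\top C_r\zeta\le1\}
\]
increases with $r$.

\emph{Step 1: An entropy inequality.} Fix an integer $J$. Let $r_k=k2^{-J}\Delta_n$, $\alpha_k(z)=\E[\alpha(z)\mid\F_{r_k}]$ and $\alpha_{-1}=1$. Replace $\alpha(z)$ by $\alpha_k(z)$ for $t\in(r_k,r_{k+1}]$, and call the resulting vector $Y$. As $J\to\infty$, it converges in $L^2$ to the original vector. By lower semicontinuity of the relative entropy, it suffices to prove the bound for $Y$, up to a term that vanishes as $J\to\infty$.

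Given $\F_{r_k}$, let $Y$ have law $\mathcal L_k$, mean $M_k$ and covariance $V_k=\int_{t>r_k}\alpha_k\,gg^\top$. Put $\bar V_k=\int_{t>r_k}\alpha_{k-1}\,gg^\top$. Given $\F_{r_{k-1}}$, the increment $M_k-M_{k-1}$ is centered normal with covariance $V_{k-1}-\bar V_k$. So $\mathcal N(M_{k-1},V_{k-1})$ is the conditional average of $\mathcal N(M_k,\bar V_k)$, just as $\mathcal L_{k-1}$ is that of $\mathcal L_k$. By joint convexity,
\begin{align*}
\E\KL\big(\mathcal L_{k-1}\,|\,\mathcal N(M_{k-1},V_{k-1})\big)&\le\E\KL\big(\mathcal L_k\,|\,\mathcal N(M_k,\bar V_k)\big)\\
&=\E\KL\big(\mathcal L_k\,|\,\mathcal N(M_k,V_k)\big)+\E\KL\big(\mathcal N(0,V_k)\,|\,\mathcal N(0,\bar V_k)\big).
\end{align*}
The equality holds because the logarithm of a ratio of normal densities is a quadratic polynomial. For $k=0$ the same inequality holds with $\KL(\operatorname{Law}(Y)\,|\,P_1)$ on the left. At $r_k=1$ the entropies vanish. Both $V_k$ and $\bar V_k$ lie between $C_{r_k}/2$ and $2C_{r_k}$. Summing over $k$ therefore gives
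\begin{equation}\label{KL}
\KL(\operatorname{Law}(Y)\,|\,P_1)\lesssim\sum_{k\ge0}\E\Big\|\int_{t>r_k}(\alpha_k-\alpha_{k-1})\,\hat g_{r_k}\hat g_{r_k}^\top\Big\|_{\rm HS}^2 .
\end{equation}

\emph{Step 2: Bounds on the design.} Let $u=2^{-j}\Delta_n$ with $j\ge0$. For $1\le l\le2^j$ and $r=t_i-lu$, put $\mathsf T_{i,l}=\int_{r<t\le r+u}|\hat g_r|^2$. We claim that
\begin{equation}\label{trace}
\mathsf T_{i,l}\le2m/l+d_{i,l},\qquad d_{i,l}\ge0,\qquad\sum_{i,l}d_{i,l}\le N\log2 .
\end{equation}

Let $Q_u=(\int_0^uG_{2t}(y_j,y_{j'})\,\d t)_{j,j'}$. For $t_{i-1}\le r<t_i$ we have $\det C_r=\det Q_{t_i-r}\det S^i_r$, where $S^i_r$ is the Schur complement on the coordinates later than $t_i$. It decreases in $r$ and dominates $S^i_{t_i}:=C_{t_i}$. Put $d_{i,l}=\log\det S^i_r-\log\det S^i_{r+u}$.

The heat semigroup is a contraction, so $Q_{lu}\le\frac l{l-1}Q_{(l-1)u}$. For $l\ge2$, the inequality $1-x\le-\log x$ gives
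\[
\mathsf T_{i,l}=\operatorname{tr}(\mathrm{Id}-C_r^{-1}C_{r+u})\le m\log\frac l{l-1}+d_{i,l}.
\]
For $l=1$ it gives $\mathsf T_{i,1}=m+\operatorname{tr}(\mathrm{Id}-(S^i_r)^{-1}C_{t_i})\le m+d_{i,1}$.

The sum of all $d_{i,l}$ telescopes to $\log\det C_0-n\log\det Q_{\Delta_n}$. Passing from the observations to their time increments does not change $\det C_0$. For $\alpha\equiv1$, an increment of the eigenmode with eigenvalue $-\lambda$ has variance at most
\[
\frac{1-e^{-\lambda\Delta_n}}\lambda\le2\,\frac{1-e^{-2\lambda\Delta_n}}{2\lambda}.
\]
So each vector of $m$ simultaneous increments has covariance at most $2Q_{\Delta_n}$. Fischer's determinant inequality gives $\det C_0\le\det(2Q_{\Delta_n})^n$, which proves \eqref{trace}.

For every $\zeta$, the spatial $L^2$-norm of $\zeta^\top g(t,\cdot)$ increases on $(t_{i-1},t_i)$, again by contractivity. Therefore
\begin{equation}\label{op}
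\Big\|\int_{r<t\le r+2u}\hat g_r\hat g_r^\top\Big\|_{\rm op}\le1\wedge\frac{2u}{t_i-r},\qquad t_{i-1}\le r<t_i .
\end{equation}

\emph{Step 3: Summation over lags.} For a set $S\subset\{t>r\}$ and a function $f$, the inequality $2f(z)f(z')\le f(z)^2+f(z')^2$ gives
\begin{equation}\label{HS}
\Big\|\int_Sf\,\hat g_r\hat g_r^\top\Big\|_{\rm HS}^2\le\Big\|\int_S\hat g_r\hat g_r^\top\Big\|_{\rm op}\int_Sf^2|\hat g_r|^2 .
\end{equation}
So the term $k=0$ in \eqref{KL} is at most $N\|\alpha-1\|_\infty^2$. In the other terms we split the integral according to $t-r_k$. With $u=2^{-j}\Delta_n$, the ranges are $(\Delta_n,1]$ for $j=0$, $(u,2u]$ for $0<j<J$, and $(0,2u]$ for $j=J$. Let $E_j$ be the sum in \eqref{KL} over $k\ge1$, restricted to the $j$th range. By Minkowski's inequality, the full sum over $k\ge1$ is at most $(\sum_jE_j^{1/2})^2$.

Fix $z$ with $t\in(t_i-lu,t_i-(l-1)u]$. Every $k$ that contributes to $E_j$ at $z$ has $r_k\le t_i-lu$, so that $|\hat g_{r_k}(z)|\le|\hat g_{t_i-lu}(z)|$. By \eqref{op}, the operator norm in \eqref{HS} is at most $3/l$ if $l\le2^j-2$. It is at most $1$ for the other two values of $l$. By orthogonality of martingale increments, the sum of $\E(\alpha_k(z)-\alpha_{k-1}(z))^2$ over these $k$ is at most $\varpi_j^2$, where
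\[
\varpi_0=\|\alpha-1\|_\infty,\qquad\varpi_j=\varpi(u)\ \ (0<j<J),\qquad\varpi_J=\sup_z\|\alpha(z)-\alpha^{3u}(z)\|_{L^2}.
\]
Now \eqref{trace} gives $E_j\lesssim N\varpi_j^2(1+\sum_ll^{-2})\lesssim N\varpi_j^2$. Since $\varpi_J\to0$ as $J\to\infty$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use the hypercube of Assouad's method, see \citet{Tsybakov}. Take $\vartheta_2=1$, $\vartheta_0=0$ and $\xi=0$. Let $\chi$ be smooth with support in $(-1/2,1/2)$, $\chi(0)=1$ and $\int\chi=0$. For signs $\epsilon=(\epsilon_k)$ put
\[
a_\epsilon(x)=1+\varrho\sum_{k:\,kh\in[1,2]}\epsilon_k\chi(x/h-k),\qquad\varrho=ch^s .
\]
For small $c$ these functions satisfy Assumption~\ref{coef} and take values in $[1/2,2]$. Their Lipschitz constant is $\lesssim\varrho/h$, and $a_\epsilon-1$ has a primitive bounded by $C\varrho h$. Let $X$ be the solution and $\alpha=a_\epsilon(X)$.

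\emph{Step 1: Bounds on $\varpi$.} The variable $X(t,y)$ is within $Cu^{1/4}$ in $L^2$ of its conditional mean given $\F_{(t-3u)_+}$. So the continuity hypothesis of Proposition~\ref{entropy} holds, and $\varpi(u)\lesssim\varrho u^{1/4}/h$.

For $u>h^4$ we use instead $\varpi(u)\le\sup_{t>u,y}\|\alpha^u(t,y)-1\|_{L^2}$. Suppose first that $y$ is within $\sqrt u$ of the boundary. Then $\E X(t,y)^2\le2\int_0^\infty G_{2t}(y,y)\,\d t\le\sqrt u$. As $a_\epsilon=1$ on $(-\infty,1/2]$, Chebyshev's inequality gives $\|\alpha(t,y)-1\|_{L^2}\lesssim\varrho u^{1/4}$.

For the other $y$, let $u'=u\wedge(h^4/\varrho^2)$ and write
\[
X(t,y)=\E[X(t,y)\mid\F_{t-u'}]+Z+Z',\qquad Z=\int_{t-u'}^t\int_0^1G_{t-t'}(y,y')\,W(\d t',\d y').
\]
Here $Z$ is normal, independent of $\F_{t-u'}$, and has standard deviation of order $u'^{1/4}$. The remainder satisfies $\|Z'\|_{L^2}\lesssim\varrho u'^{1/4}$. We remove $Z'$ by the Lipschitz bound and integrate by parts against the density of $Z$. This gives
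\[
\|\alpha^u(t,y)-1\|_{L^2}\le\|\alpha^{u'}(t,y)-1\|_{L^2}\lesssim\varrho\Big(\frac h{u'^{1/4}}+\frac{\varrho u'^{1/4}}h\Big)\lesssim\varrho\Big(\frac h{u^{1/4}}+\sqrt\varrho\Big).
\]
Summing over dyadic $u$ yields $\sum_j\varpi(2^{-j}\Delta_n)\lesssim\varrho(1+\sqrt\varrho\log(1/h))\lesssim\varrho$. By Proposition~\ref{entropy}, the law $P^\epsilon$ of the observations satisfies
\[
\KL(P^\epsilon\,|\,P_1)\lesssim N\varrho^2=c^2/h .
\]

\emph{Step 2: One sign cannot be recovered.} Let the signs be independent and uniform. The mutual informations between the single signs and the data sum to at most the mutual information between $\epsilon$ and the data. The latter is at most $\max_\epsilon\KL(P^\epsilon\,|\,P_1)$. So for some $k$, the mutual information between $\epsilon_k$ and the data is $\lesssim c^2$.

Let $\bar\P_\pm$ be the mixture given $\epsilon_k=\pm1$, and put $x=kh$. By Pinsker's inequality, the laws of the data under $\bar\P_+$ and $\bar\P_-$ have total variation distance at most $Cc$. Under $\bar\P_\pm$ we have $a(x)=1\pm\varrho$.

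\emph{Step 3: The level is visited.} Let $X^0$ be the Gaussian solution for $a\equiv1$, and define $L^0_\varsigma$ from it as in \eqref{loctime}. For $t\ge\delta$, the variance of $X^0_t(y_j)$ is of order one. For $t'>t$, the conditional variance of $X^0_{t'}(y_j)$ given $\F_t$ is $\gtrsim\sqrt{t'-t}$. So, uniformly in $\varsigma\le1$ and $x\in[1,2]$,
\[
\E L^0_\varsigma(x)\gtrsim1,\qquad\E L^0_\varsigma(x)^2\lesssim\iint_{[0,1]^2}|t-t'|^{-1/4}\,\d t\,\d t'\lesssim1 .
\]
The Paley--Zygmund inequality gives $\nu,p_0>0$, independent of $\varsigma$ and $c$, with $\P(L^0_\varsigma(x)\ge5\nu)\ge2p_0$.

For fixed $\varsigma$ we have $L_\varsigma(x)-L^0_\varsigma(x)\to0$ in probability, since $\|X(z)-X^0(z)\|_{L^2}\lesssim\varrho$. Choose $\varsigma$ small and use Lemmas~\ref{reduction} and~\ref{occ}(iv). Then the observable event $E=\{\hat L_0(x)\ge2\nu\}$ has probability at least $p_0$ for all $\epsilon$ and large $n$. Moreover, the probability of $E\cap\{L(x)<\nu\}$ tends to zero uniformly.

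For any estimator $\tilde a$ we conclude that
\[
\bar\P_+\big(E\cap\{\tilde a(x)\le1\}\big)+\bar\P_-\big(E\cap\{\tilde a(x)>1\}\big)\ge p_0-Cc .
\]
On both events the error is at least $\varrho=ch^s$. Taking $c$ small completes the proof.
\end{proof}

\end{document}
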